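# Unbiasedness of Particle Smoothing Variational Objectives by a Single Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Particle Smoothing Variational Objective (SVO) of Moretti et al. is a lower bound on the log-likelihood because its likelihood estimator is unbiased. The known arguments for this fact either construct densities on the space of all subparticles or propagate a resampling identity through time by induction. We give a proof that needs neither. Once the sampling noise is fixed, the whole backward pass is one draw from a finite list of trajectories, and the estimator divides by the probability of that draw. Summing over the list leaves an average of ordinary importance weights. The proof covers every sequence length and all numbers of particles and subparticles.

## Introduction

Latent dynamical systems are often trained by maximizing the expected logarithm of a Monte Carlo estimate of the likelihood. If the estimate is unbiased, this objective bounds the log-likelihood from below. Importance sampling (Burda et al. 2016) and Sequential Monte Carlo (SMC) (Maddison et al. 2017; Le et al. 2018; Naesseth et al. 2018) both supply such estimates. Moretti et al. (2019; 2020) obtain another by growing trajectories backward in time and keeping one of $M$ candidates at each step. Their main theorem (2019, Theorem 1) asserts that this estimate is unbiased. This note makes two contributions:

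- **A Single-Sum Proof:** We prove the theorem by conditioning once and cancelling once. There is no extended target, relabelling of particles, intermediate lemma or induction over time.
- **Arbitrary Selection Rules:** The same calculation allows each selection to look ahead at candidates that the backward pass has not yet reached. The step-by-step argument does not cover this case as it stands.

The cancellation itself is classical, and its sources are given under Related Work. The simplification comes from applying it to the whole backward pass with the noise held fixed. The signal-to-noise proposition of Moretti et al. concerns a different estimator and is not treated here.

## Preliminaries

**Inference in State Space Models.** Fix observations $\mathbf x=x_{1:T}$ and write $\mathbf z=z_{1:T}$, with $z_t\in\mathbb R^d$. The joint density and the likelihood are

$$
p(\mathbf z,\mathbf x)=f_1(z_1)\prod_{t=2}^T f(z_t\mid z_{t-1})\prod_{t=1}^T g(x_t\mid z_t),
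\qquad
p(\mathbf x)=\int p(\mathbf z,\mathbf x)\,d\mathbf z<\infty .
$$

Moretti et al. take $f_1$ and $f$ to be Gaussian. We need only that they are positive. The emission density $g$ is arbitrary and may vanish.

**Proposals and Reparameterization.** Let $q_t(z_t\mid z_{t+1})$ be the backward proposal density. It may depend on all of $\mathbf x$, and the argument $z_{T+1}$ is to be ignored throughout. Drawing $z_T,\dots,z_1$ in turn from these proposals, which is called ancestral sampling, gives a trajectory with density

$$
q(\mathbf z)=\prod_{t=1}^T q_t(z_t\mid z_{t+1}).
$$

As in all importance sampling, we assume that $q(\mathbf z)>0$ for almost every $\mathbf z$ with $p(\mathbf z,\mathbf x)>0$.

We write a draw from $q_t(\cdot\mid z_{t+1})$ as $G_t(\epsilon,z_{t+1})$, where $\epsilon$ is fresh noise. For a Gaussian proposal, $G_t$ shifts and scales standard normal noise. For any other density, take $\epsilon$ uniform on $(0,1)^d$ and invert the conditional distribution functions one coordinate at a time. This notation therefore places no restriction on $q_t$.

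**Filtering SMC.** A forward filter returns particles and nonnegative weights $\{z_t^j,w_t^j\}_{j=1}^K$. Put

$$
\hat p_1=f_1,\qquad \hat p_t(z)=\sum_{j=1}^K w_{t-1}^j\,f(z\mid z_{t-1}^j)\quad(t\ge2).
$$

To keep the algorithm defined when $g$ has zeros, any weight vector that vanishes identically, forward or backward, is replaced by the uniform one. In particular $\hat p_t>0$.

**Particle Smoothing with Backward Simulation.** After filtering, SVO runs the following pass $K$ times with fresh randomness.

> **Algorithm 1: one backward pass of SVO** (Moretti et al. 2019)
>
> For $t=T,\dots,1$:
>
> 1. Draw subparticles $\tilde z_t^m=G_t(\epsilon_t^m,\tilde z_{t+1})$ for $m=1,\dots,M$, using independent noise variables $\epsilon_t^m$.
> 2. Compute subweights, normalized to sum to one over $m$ and with the factor $f$ omitted at $t=T$:
> $$\omega_t^m\propto\frac{\hat p_t(\tilde z_t^m)\,f(\tilde z_{t+1}\mid\tilde z_t^m)\,g(x_t\mid\tilde z_t^m)}{q_t(\tilde z_t^m\mid\tilde z_{t+1})}.$$
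> 3. Using fresh randomness, draw $B_t\sim\mathrm{Categorical}(\omega_t^1,\dots,\omega_t^M)$.
> 4. Set $\tilde z_t=\tilde z_t^{B_t}$ and $\Omega_t=M\,\omega_t^{B_t}\,q_t(\tilde z_t\mid\tilde z_{t+1})$.
>
> Return $W=p(\tilde{\mathbf z},\mathbf x)\big/\prod_{t=1}^T\Omega_t$.

A sample almost surely has positive density under its own law, so the denominators are almost surely nonzero.

## Unbiasedness by a Single Sum

**Overview.** The subparticles at time $t$ depend on the selections already made, but the noise that generates them (*step 1*) does not. We may therefore draw all of this noise in advance. The only randomness left is then the string of indices $B=(B_1,\dots,B_T)$ (*step 3*). It has $M^T$ possible values, and its probability appears in the denominator of $W$ (*step 4*).

**Objective Function.** If $W^1,\dots,W^K$ are the outputs of the $K$ passes, the estimator and objective are

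$$
\hat{\mathcal Z}_{SVO}=\frac1K\sum_{k=1}^K W^k,\qquad
\mathcal L_{SVO}=\mathbb E\big[\log\hat{\mathcal Z}_{SVO}\big].
$$

**Theorem 1** (Moretti et al. 2019). *For all $T,K,M\ge1$, we have $\mathbb E[\hat{\mathcal Z}_{SVO}]=p(\mathbf x)$.*

*Proof.* By linearity, consider one pass. For each string $b\in\{1,\dots,M\}^T$, let $\mathbf z^b$ be the trajectory and $\pi^b=\prod_t\omega_t^{b_t}$ the product of selected subweights that result from forcing the indices to equal $b$, with the same forward output and noise $(\epsilon_t^m)$. Then:

1. Given the forward output and the noise, $B=b$ with probability $\pi^b$, by the product rule for the successive categorical draws.
2. For fixed $b$, the trajectory $\mathbf z^b$ has density $q$, because $z_t^b=G_t(\epsilon_t^{b_t},z_{t+1}^b)$ is ancestral sampling.

Hence

$$
\mathbb E[W]
\overset{1}{=}\mathbb E\sum_{b:\,\pi^b>0}\pi^b\,\frac{p(\mathbf z^b,\mathbf x)}{M^T\,\pi^b\,q(\mathbf z^b)}
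=\frac1{M^T}\sum_b\mathbb E\,\frac{p(\mathbf z^b,\mathbf x)}{q(\mathbf z^b)}
\overset{2}{=}p(\mathbf x).
\tag{$*$}
$$

The middle equality adds only zero terms, since $\pi^b=0$ forces $g(x_t\mid z_t^b)=0$ for some $t$. $\qquad\blacksquare$

Jensen's inequality now gives $\mathcal L_{SVO}\le\log p(\mathbf x)$.

The support assumption, which is implicit in the original statement, cannot be weakened. Without it, the last expression in $(*)$ becomes $\int_{\{q>0\}}p(\mathbf z,\mathbf x)\,d\mathbf z$, and this equals $p(\mathbf x)$ only when the assumption holds.

**Other Selection Rules.** The proof used the formula for the subweights only to locate their zeros. It therefore gives more.

**Proposition 1.** *Let $(\pi^b)$ be any probability vector on $\{1,\dots,M\}^T$ that is a measurable function of the forward output and all of the noise, with $\pi^b>0$ whenever $p(\mathbf z^b,\mathbf x)>0$. Given these variables, draw $B\sim\pi$. Then for every measurable $h\ge0$,*

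$$
\mathbb E\left[\frac{h(\mathbf z^B)\,p(\mathbf z^B,\mathbf x)}{M^T\,\pi^B\,q(\mathbf z^B)}\right]=\int h(\mathbf z)\,p(\mathbf z,\mathbf x)\,d\mathbf z .
$$

*Proof.* Fact 1 holds by construction, and fact 2 does not involve $\pi$. Repeat $(*)$ with $hp$ in place of $p$. The strings with $\pi^b=0$ contribute zero by hypothesis. $\qquad\blacksquare$

For example, a candidate at time $t$ may be scored by the very candidates that it would produce at time $t-1$.

## Related Work

Moretti et al. (2019, Appendix C) prove Theorem 1 on an extended space, in the tradition of Andrieu et al. (2010). They relabel the selected subparticles and derive the joint density of all $MT$ relabelled subparticles. They then build a target on that space and integrate out the unselected ones. Frenkel et al. (1992) had earlier justified the same kind of weight for growing chain molecules by integrating over all trial segments. Auxiliary-variable arguments remain in use in more general settings (Lew et al. 2022; Finke et al. 2026). In contrast, the only densities in $(*)$ are those of the model and the proposal.

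The shortest earlier route that we know goes through proper weighting. The identity for one resampling step appears in Talbot et al. (2005) and Naesseth et al. (2015, Section 3.2). Kettunen et al. (2023) develop conditional weights of this kind and combine them into joint weights. We have not seen this route written out for SVO, but it follows readily from these works, so we regard it as known and record it in Appendix A.

That proof is also short, but it has two stages. It first establishes a conditional identity for arbitrary history-dependent test functions. It then introduces the partial integrals of $p$ and carries the identity through $T$ nested conditional expectations. Equation $(*)$ performs the cancellation of the first stage once, with no test function, and has no second stage. What replaces that stage is the observation that a forced pass is ancestral sampling. The stepwise proof also requires the candidates at time $t$ to have law $q_t$ given the earlier selections. This property can fail under look-ahead, and $(*)$ never uses it.

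The ideas behind $(*)$ have clear precedents. Dividing by a selection probability to estimate a finite sum goes back to survey sampling (Hansen and Hurwitz 1943). Rosenbluth and Rosenbluth (1955) and Knuth (1975) apply it to a random path in a fixed tree. Given the noise, $W$ is an estimator of Knuth's type, and the cancellation in $(*)$ is the standard reason that such estimators are unbiased. Imagining a whole tree of trial moves generated in advance is a device from recoil growth, which also uses look-ahead (Consta et al. 1999). Separating the noise from the sampler is the reparameterization of Kingma and Welling (2014).

Averages of importance weights over all index strings define Tensor Monte Carlo (Aitchison 2019) and the smoother of Brady et al. (2026). The cancellation in $(*)$ shows that

$$
\mathbb E[W\mid\text{forward output, noise}]=\frac1{M^T}\sum_b\frac{p(\mathbf z^b,\mathbf x)}{q(\mathbf z^b)} .
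$$

When $G_t$ ignores $z_{t+1}$, the right side is exactly their estimator, and the last equality of $(*)$ is Aitchison's argument for its unbiasedness.

**Conclusion.** With its noise fixed, a backward pass of SVO picks one of $M^T$ ordinary importance samples and corrects for the probability of picking it. Unbiasedness follows from one finite sum, and the calculation is the same for every $T$.

## Supplementary Material

### Appendix A. The Stepwise Proof, for Comparison

Nothing above depends on this appendix. For brevity, take all densities to be positive.

*Stage 1: the one-step identity.* Let $\mathcal F_t$ be the $\sigma$-field generated by the forward output and the backward steps at times $T,\dots,t$. Thus $\mathcal F_{T+1}$ records only the forward output. Let $h\ge0$ be a measurable function of the state, which may also depend on the history in $\mathcal F_{t+1}$. Given $\mathcal F_{t+1}$, each subparticle at time $t$ has density $q_t(\cdot\mid\tilde z_{t+1})$. Averaging first over $B_t$ and then over the subparticles gives

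$$
\mathbb E\left[\frac{h(\tilde z_t)}{\Omega_t}\,\middle|\,\mathcal F_{t+1}\right]
=\mathbb E\left[\sum_{m=1}^M\omega_t^m\,\frac{h(\tilde z_t^m)}{M\,\omega_t^m\,q_t(\tilde z_t^m\mid\tilde z_{t+1})}\,\middle|\,\mathcal F_{t+1}\right]
=\int h(z)\,dz .
$$

*Stage 2: the induction.* For $1\le t\le T+1$, define

$$
\gamma_t(z_{t:T})=\int p(\mathbf z,\mathbf x)\,dz_{1:t-1},
\qquad
V_t=\frac{\gamma_t(\tilde z_{t:T})}{\prod_{s=t}^T\Omega_s},
$$

so that $V_1=W$ and $V_{T+1}=p(\mathbf x)$. The factors $\Omega_{t+1},\dots,\Omega_T$ are $\mathcal F_{t+1}$-measurable. Stage 1 with $h=\gamma_t(\cdot,\tilde z_{t+1:T})$, together with Tonelli's theorem, gives

$$
\mathbb E[V_t\mid\mathcal F_{t+1}]
=\frac{\int\gamma_t(z,\tilde z_{t+1:T})\,dz}{\prod_{s=t+1}^T\Omega_s}
=V_{t+1}\qquad(1\le t\le T).
$$

The tower property and induction on $t$ yield $\mathbb E[W]=p(\mathbf x)$, and averaging over the $K$ passes gives Theorem 1. $\qquad\blacksquare$
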